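# WHY DOES MONTE CARLO BACKWARD INDUCTION NEED $H^6$ SAMPLES? A SHORT PROOF BY COUPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2027) proved that backward induction with fresh Monte Carlo rollouts needs $\Omega(SAH^6/\varepsilon^2)$ transition queries in finite-horizon Markov decision processes, while $O(SAH^5\log A/\varepsilon^2)$ queries suffice for natural policy gradient (NPG). We give a simpler proof. Of two identical actions, each beats the other with probability at most one half. A small advantage changes only a few rollouts, and one application of Cauchy–Schwarz shows that these rarely decide the comparison. No moment of the return is estimated, and the constant in the gap bound rises from about $10^{-8}$ to $1/2304$. We also give short proofs of the NPG guarantee and of the accompanying information-theoretic bound. All three theorems are obtained over their full parameter ranges, with two lemmas in total.

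## 1 INTRODUCTION

Backward induction solves a known finite-horizon Markov decision process (MDP) in one sweep (Puterman, 1994). Anonymous (2027), hereafter *the source*, asked what this sweep costs when action values are replaced by averages of sampled returns. Its main theorem, Theorem 3, shows that the cost grows faster with the horizon than that of NPG with one-step evaluation.

The difficulty is to show that a slightly better action loses an empirical comparison with constant probability. The source bounds the variance of a return from below and the fourth moment of a difference of averages from above. It then passes to the first absolute moment by Hölder's inequality and to a one-sided tail by a Paley–Zygmund argument. We obtain the constant probability from symmetry instead.

Let $S$, $A$, and $H$ be the numbers of states, actions, and horizons. We keep the theorem numbers of the source.

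- **Theorem 3**, the $\Omega(SAH^6/\varepsilon^2)$ bound for backward induction, follows from a coupling and a short interval estimate. This proof is our main contribution. It consists of equation 3 and Appendices 7 and 10.
- **Theorem 2 and Corollary 1**, the NPG guarantee, follow by applying the exponential-weights inequality directly to the estimates. No estimation-error term arises.
- **Theorem 1**, the $\Omega(SAH^4/\varepsilon^2)$ bound for all agents, follows from truncation and the same Cauchy–Schwarz inequality.

### 1.1 Related work

The statements, algorithms, and MDP family come from the source, which adapts the family from Kakade (2003). Our Lemma 1 is a coarser form of its Lemma 2, proved directly. The source contains the only earlier proof of Theorem 3 that we know. Table 1 compares the arguments.

| Result | Proof in the source | Proof here |
|---|---|---|
| Theorem 1 | Adaptive KL chain rule, Pinsker, Jensen, Cauchy–Schwarz | Truncation, Markov, Cauchy–Schwarz |
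| Theorem 2 | KL three-point identity, Pinsker, softmax perturbation, performance difference | Exponential weights, Bellman recursion |
| Theorem 3 | Variance lower bound, fourth moment, Hölder, Paley–Zygmund; error probability at least $1/6192$ | Coupling, Cauchy–Schwarz; error probability at least $1/4$ |

Table 1: Ingredients of the proofs. Our constants are better in Theorems 2 and 3. In Theorem 1, whose original statement leaves the constant unspecified, ours is nine times smaller than the value in the source's proof.

**Anti-concentration.** Up to constants, Lemma 2 is a special case of the Kolmogorov–Rogozin inequality (Rogozin, 1961); see also Erdős (1945) and Aizenman et al. (2009). We prove it by adapting the classical Cauchy–Schwarz bound on the total influence of a monotone Boolean function (see O'Donnell, 2014). Our contribution is the reduction of Theorem 3 to this estimate.

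**Exponential weights.** The proof of Theorem 2 uses known ideas throughout. The regret inequality is standard (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Its use at every state goes back to Even-Dar et al. (2009), and its use with estimated action values appears in Cai et al. (2020), Shani et al. (2020), and Li et al. (2022).

**Information-theoretic bounds.** For Theorem 1 we combine the source's prior with averaging over a hidden arm (Auer et al., 2002), truncation of its sample count (Mannor & Tsitsiklis, 2004), and responses drawn in advance (Lattimore & Szepesvári, 2020). Barua & Khodadadian (2026) use the same family and also obtain an $\Omega(SAH^4/\varepsilon^2)$ bound, which they match up to logarithms with a different NPG variant. We make no comparison with their proofs.

None of these results is assumed below.

## 2 PRELIMINARIES

### 2.1 Finite-horizon Markov decision process

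Write $[n]=\{1,\dots,n\}$. An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, rewards $R^h(s,a)\in[0,1]$ for $h\in[H]$, and kernels $P^h(\cdot\mid s,a)$ for $h\in[H-1]$. Put $(P^hv)(s,a)=\sum_{s'}P^h(s'\mid s,a)v(s')$, and read all continuation terms as zero when $h=H$. The values of a Markov policy $\pi=(\pi^1,\dots,\pi^H)$ are determined by

$$Q^{\pi,h}=R^h+P^hV^{\pi,h+1},\qquad V^{\pi,h}(s)=\sum_a\pi^h(a\mid s)\,Q^{\pi,h}(s,a). \tag{1}$$

The optimal values satisfy $Q^{\star,h}=R^h+P^hV^{\star,h+1}$ and $V^{\star,h}(s)=\max_aQ^{\star,h}(s,a)$. For an initial distribution $\rho$, define

$$\operatorname{gap}(\pi):=\sum_s\rho(s)\big[V^{\star,1}(s)-V^{\pi,1}(s)\big].$$

### 2.2 Policy update rules

**Backward induction update:** Given estimated action values at $(h,s)$, put all mass on a maximizer. Ties go to the earliest action in a fixed ordering of $\mathcal A$.

**NPG update:** Given estimates $\widehat Q_t^h$ and a step size $\eta>0$, set

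$$\pi_{t+1}^h(a\mid s)=\frac{\pi_t^h(a\mid s)\,e^{\eta\widehat Q_t^h(s,a)}}{Z_t^h(s)},\qquad Z_t^h(s):=\sum_{a'}\pi_t^h(a'\mid s)\,e^{\eta\widehat Q_t^h(s,a')}. \tag{2}$$

### 2.3 A covariance bound

If $Y$ has mean zero and $f$ is a random variable in $[0,1]$, then Cauchy–Schwarz gives

$$\mathbb E[Yf]=\mathbb E\big[Y(f-\tfrac12)\big]\le\tfrac12\sqrt{\mathbb E[Y^2]}. \tag{3}$$

Each lower bound uses this inequality once.

## 3 SAMPLE-BASED SETTING AND MDP CONSTRUCTION

### 3.1 Generative access and performance criterion

The agent knows the rewards. A transition query at $(h,s,a)$, with $h<H$, returns a fresh draw from $P^h(\cdot\mid s,a)$. The agent may randomize and choose queries adaptively. It is *$\varepsilon$-accurate* on a class of MDPs if its output satisfies $\mathbb E_M[\operatorname{gap}(\pi_{\rm out})]\le\varepsilon$ for every $M$ in the class.

### 3.2 A common family of finite-horizon MDPs

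Let $K\ge1$, $A\ge2$, and $H\ge2$. There are $K$ decision states $s_1,\dots,s_K$ with reward zero and one absorbing state $g$ with reward one, so $S=K+1$. The actions are $a_1,\dots,a_A$, and $\rho$ is uniform on the decision states. Let $B_p$ give mass $p$ to $g$ and mass $(1-p)/K$ to each decision state.

An instance is specified by parameters $0<\alpha^h<p^h$ with $p^h+\alpha^h\le1/(2H)$ and labels $\theta_i^h\in\{0,\dots,A\}$, for $h\in[H-1]$ and $i\in[K]$. At $(h,s_i)$, action $a_j$ is *favorable* if $j=\theta_i^h$, and its successor law is then $B_{p^h+\alpha^h}$. Every other action has successor law $B_{p^h-\alpha^h}$. These instances form the family $\mathcal M_{K,A,H}$.

### 3.3 Information-theoretic lower bound

**Theorem 1.** *Let $c=1/12288$. For all $K\ge1$, $A,H\ge2$, and $N\ge1$, and every agent making at most $N$ queries, some $M\in\mathcal M_{K,A,H}$ satisfies*

$$\mathbb E_M[\operatorname{gap}(\pi_{\rm out})]\ge c\min\Big\{H,\;H^2\sqrt{KA/N}\Big\}.$$

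*In particular, $\varepsilon$-accuracy on the family with $0<\varepsilon<cH$ requires $N\ge c^2KAH^4/\varepsilon^2$.*

The proof, in Appendix 8, allows the agent to know everything except the labels.

## 4 NPG WITH ONE-STEP EVALUATION

### 4.1 Policy evaluation and the NPG update

**Algorithm 1.** Fix integers $T,m\ge1$ and $\eta>0$, and let $\pi_0$ be uniform. In iteration $t=0,\dots,T-1$, compute for $h=H,\dots,1$ and all $(s,a)$

$$\widehat Q_t^h(s,a)=R^h(s,a)+\frac1m\sum_{\ell=1}^m\widehat V_t^{h+1}(S'_\ell),\qquad \widehat V_t^h(s)=\sum_a\pi_t^h(a\mid s)\,\widehat Q_t^h(s,a).$$

Here $S'_1,\dots,S'_m$ are fresh responses at $(h,s,a)$, and $\widehat Q_t^H=R^H$. Then form $\pi_{t+1}$ by equation 2. Return $\pi_{\widehat T}$, where $\widehat T$ is an independent uniform element of $\{0,\dots,T-1\}$. The query count is $mSA(H-1)T$.

### 4.2 Expected optimality gap and sample requirement

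**Theorem 2.** *For every MDP, every $\rho$, all $T,m\ge1$, and every $\eta>0$, Algorithm 1 satisfies*

$$\mathbb E[\operatorname{gap}(\pi_{\widehat T})]\le\frac{H\log A}{\eta T}+\frac{\eta H(H+1)(2H+1)}{48}.$$

The source has $3/16$ in place of $1/48$.

**Corollary 1.** *Let $A,H\ge2$ and $0<\varepsilon<H$. With*

$$m=1,\qquad T=\left\lceil\frac{3H^2(H+1)(2H+1)\log A}{4\varepsilon^2}\right\rceil,\qquad \eta=\sqrt{\frac{16\log A}{3(H+1)(2H+1)T}},$$

*Algorithm 1 is $\varepsilon$-accurate on all MDPs and makes $O(SAH^5\log A/\varepsilon^2)$ queries.*

Both statements are proved in Appendix 9.

## 5 A LOWER BOUND FOR BACKWARD INDUCTION WITH FRESH MONTE CARLO EVALUATION

### 5.1 Backward induction with fresh Monte Carlo evaluation

**Algorithm 2.** Fix $m\ge1$ and an instance in $\mathcal M_{K,A,H}$. At $g$ and at horizon $H$, all actions are equivalent and the first is chosen. For $h=H-1,\dots,1$:

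1. From each $(h,s_i,a)$, run $m$ fresh independent rollouts that follow the rules $\pi_1^{h+1},\dots,\pi_1^H$ already chosen.
2. Estimate each action value by the average return of its own rollouts.
3. Define $\pi_1^h$ by the backward induction update.

The output is $\pi_1$. Querying every rollout transition costs $N=KAmH(H-1)/2$.

### 5.2 Necessary sample count

**Theorem 3.** *Let $c_{\rm BI}=1/2304$. For all $K\ge1$, $A,H\ge2$, and $m\ge1$, there is an instance $M\in\mathcal M_{K,A,H}$ on which Algorithm 2 satisfies*

$$\mathbb E_M[\operatorname{gap}(\pi_1)]\ge c_{\rm BI}\min\Big\{H,\;\frac{H^2}{\sqrt m}\Big\}.$$

*In particular, $\varepsilon$-accuracy on the family with $0<\varepsilon<c_{\rm BI}H$ requires $m\ge c_{\rm BI}^2H^4/\varepsilon^2$. When every rollout transition is queried, it therefore requires $N\ge(c_{\rm BI}^2/4)KAH^6/\varepsilon^2$.*

The proof is in Appendix 10. Two remarks there cover rollouts stopped at $g$ and arbitrary tie-breaking rules.

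### 5.3 Comparison of the sample requirements

Since $K\ge S/2$, the necessary budget in Theorem 3 exceeds the sufficient budget in Corollary 1 by a factor of order $H/\log A$. For fixed $A$ and large $H$, this is the separation established in the source. It concerns these two implementations, which differ in their estimators as well as their updates.

## 6 CONCLUSION

Raising one action's probability of entering $g$ by $\delta$ changes $m\delta$ of its rollouts on average. Each change affects the empirical comparison with probability $O(1/\sqrt m)$. Rollout averages therefore cannot reliably detect an advantage that is a small multiple of $1/\sqrt m$. Missing such an advantage throughout the first half of the episode costs order $\delta H^2$, and this gives the $H^6$ bound.

# APPENDIX

## 7 PROPERTIES OF THE MDP FAMILY

Both lower bounds use the parameters

$$q:=\frac1{4H},\qquad 0<\delta\le q,\qquad \alpha^h=\frac\delta2,\qquad p^h=q+\frac\delta2.$$

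These are admissible. A favorable action enters $g$ with probability $q+\delta\le1/(2H)$, and every other action does so with probability $q$. By a union bound, from any decision state at any horizon and under any choice of actions,

$$\mathbb P(\text{the trajectory never enters }g)\ge\tfrac12. \tag{4}$$

Call a pair $u=(h,i)$ *early* if $h\le H/2$. There are $n=K\lfloor H/2\rfloor\ge KH/3$ early pairs. Let $w_u(\pi)$ be the probability that $\pi^h(\cdot\mid s_i)$ misses the favorable action, with $w_u(\pi)=0$ if the label is zero. Let $\overline w(\pi)$ be the average of $w_u(\pi)$ over the early pairs.

**Lemma 1.** *Every policy satisfies $\operatorname{gap}(\pi)\ge\delta H^2\,\overline w(\pi)/24$.*

*Proof.* Along a trajectory of $\pi$, we have $\mathbb E[Q^{\star,h}(S^h,A^h)]=\mathbb E[R^h(S^h,A^h)+V^{\star,h+1}(S^{h+1})]$. Telescoping gives

$$\operatorname{gap}(\pi)=\sum_{h=1}^H\mathbb E\big[V^{\star,h}(S^h)-Q^{\star,h}(S^h,A^h)\big],$$

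and every integrand is nonnegative.

Fix an early pair $(h,i)$ and put $L=H-h\ge H/2$. The decision states are equally likely at horizon $h$, so $\mathbb P(S^h=s_i)\ge1/(2K)$ by equation 4. The function $V^{\star,h+1}$ equals $L$ at $g$ and, again by equation 4, is at most $L/2$ elsewhere. Missing a favorable action thus makes the integrand at least $\delta L/2\ge\delta H/4$. Summing over the early pairs gives

$$\operatorname{gap}(\pi)\ge\frac1{2K}\cdot\frac{\delta H}4\cdot n\,\overline w(\pi)\ge\frac{\delta H^2}{24}\,\overline w(\pi).\qquad\square$$

## 8 PROOF OF THE INFORMATION-THEORETIC LOWER BOUND

*Proof of Theorem 1.* Set

$$\delta=\frac1{64}\min\Big\{\frac1H,\sqrt{\frac{KA}N}\Big\},\qquad k=\Big\lfloor\frac{16N}{nA}\Big\rfloor.$$

For each early pair $u$, independently draw a fair bit $b_u$ and a uniform index $J_u\in[A]$, and give $u$ the label $b_uJ_u$. All other labels are zero. Expectations include these draws. Given the labels, implement the oracle by drawing an independent list of i.i.d. responses for each triple and revealing its entries in order.

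Fix an early pair $u=(h,i)$, and call $(h,s_i,a_{J_u})$ its marked triple. Let $C_u$ count all queries at $(h,s_i)$. Define $f_u=1$ if the marked triple is queried more than $k$ times, and $f_u=\pi_{\rm out}^h(a_{J_u}\mid s_i)$ otherwise.

Given $b_u=0$, the index $J_u$ is uniform and independent of the agent's run. Markov's inequality gives

$$\mathbb E[f_u\mid b_u=0]\le\frac1A+\frac{\mathbb E[C_u\mid b_u=0]}{A(k+1)}\le\frac12+\frac{2\,\mathbb E[C_u]}{A(k+1)}.$$

Since $\sum_uC_u\le N$, the average of the right side over early pairs is at most $5/8$.

Next condition on $J_u$, the other labels, all lists except the marked one, and the agent's internal randomness. Their joint law does not depend on $b_u$. Now $f_u$ is a fixed function of the first $k$ entries of the marked list, because a request for a further entry already forces $f_u=1$. These entries are i.i.d. with law $B_{q+b_u\delta}$. Under $b_u=0$, the likelihood ratio $\Lambda$ of $B_{q+\delta}^{\otimes k}$ to $B_q^{\otimes k}$ has mean one and second moment

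$$\Big(1+\frac{\delta^2}{q(1-q)}\Big)^k\le e^{5Hk\delta^2}\le e^{240/4096}\le e^{1/17}\le\frac{17}{16}.$$

Here we used $q(1-q)\ge1/(5H)$ and $Hk\le48N/(KA)$. Applying equation 3 with $Y=\Lambda-1$ and removing the conditioning gives

$$\mathbb E[f_u\mid b_u=1]\le\mathbb E[f_u\mid b_u=0]+\tfrac18.$$

The left side therefore averages to at most $3/4$. On $\{b_u=1\}$ we have $w_u(\pi_{\rm out})\ge1-f_u$, so $\mathbb E[\overline w(\pi_{\rm out})]\ge\frac12\cdot\frac14$. By Lemma 1, some choice of labels has expected gap at least $\delta H^2/192$, which is the stated bound.

If the agent is $\varepsilon$-accurate with $\varepsilon<cH$, this bound forces $cH^2\sqrt{KA/N}\le\varepsilon$. Rearranging gives the query bound. $\square$

## 9 ANALYSIS OF NPG WITH ONE-STEP POLICY EVALUATION

*Proof of Theorem 2.* Put $L_h=H-h+1$. Backward induction on $h$ gives $\widehat Q_t^h\in[0,L_h]$.

Fix $(h,s)$ and let $\psi(x)=\log\sum_a\pi_t^h(a\mid s)e^{x\widehat Q_t^h(s,a)}$. Then $\psi(0)=0$ and $\psi'(0)=\widehat V_t^h(s)$. Also $\psi''\le L_h^2/4$, since $\psi''$ is the variance of a variable in $[0,L_h]$. Hence

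$$\log Z_t^h(s)=\psi(\eta)\le\eta\widehat V_t^h(s)+\eta^2L_h^2/8.$$

Iterating equation 2 gives, for every action $a$,

$$0\ge\log\pi_T^h(a\mid s)=-\log A+\sum_{t<T}\big[\eta\widehat Q_t^h(s,a)-\log Z_t^h(s)\big].$$

Thus, on every sample path,

$$\frac1T\sum_{t<T}\widehat Q_t^h(s,a)\le\frac1T\sum_{t<T}\widehat V_t^h(s)+e_h,\qquad e_h:=\frac{\log A}{\eta T}+\frac{\eta L_h^2}8. \tag{5}$$

Given the history before iteration $t$, the policy $\pi_t$ is fixed, and the samples at horizon $h$ are independent of $\widehat V_t^{h+1}$. The conditional means of $\widehat Q_t^h$ and $\widehat V_t^h$ therefore solve equation 1 for $\pi_t$, so they equal $Q^{\pi_t,h}$ and $V^{\pi_t,h}$. With $v^h:=\mathbb E[V^{\pi_{\widehat T},h}]$, the expectation of equation 5 reads

$$R^h(s,a)+(P^hv^{h+1})(s,a)\le v^h(s)+e_h.$$

Taking $a$ optimal at $(h,s)$ yields

$$\max_s\,(V^{\star,h}-v^h)(s)\le e_h+\max_s\,(V^{\star,h+1}-v^{h+1})(s).$$

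The expected gap is therefore at most $\sum_he_h$. This is the stated bound, since $\sum_hL_h^2=H(H+1)(2H+1)/6$. $\square$

*Proof of Corollary 1.* Enlarge $1/48$ to $3/16$ in Theorem 2 and substitute $\eta$. The bound becomes $\sqrt{3H^2(H+1)(2H+1)\log A/(4T)}\le\varepsilon$. The quantity rounded up to define $T$ exceeds one, so $SA(H-1)T=O(SAH^5\log A/\varepsilon^2)$. $\square$

## 10 ANALYSIS OF BACKWARD INDUCTION WITH FRESH MONTE CARLO EVALUATION

**Lemma 2.** *Let $W=X_1+\dots+X_m$ be a sum of i.i.d. real random variables, and let $\lambda>0$. Suppose that $z=\mathbb P(X_1=0)$ and $r=\mathbb P(X_1\ge\lambda)$ are positive. Then, for every real $x$,*

$$\mathbb P(x\le W<x+\lambda)\le\frac12\sqrt{\frac{1/r+1/z}{m+1}}.$$

*Proof.* Draw one more independent copy $X_{m+1}$, and define

$$f=\mathbf 1\{W+X_{m+1}\ge x+\lambda\},\qquad Y_j=\frac{\mathbf 1\{X_j\ge\lambda\}}r-\frac{\mathbf 1\{X_j=0\}}z,\quad j\in[m+1].$$

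The $Y_j$ are independent, with mean zero and variance $1/r+1/z$. Moreover,

$$\mathbb E[Y_{m+1}f]=\mathbb E[f\mid X_{m+1}\ge\lambda]-\mathbb E[f\mid X_{m+1}=0]\ge\mathbb P(W\ge x)-\mathbb P(W\ge x+\lambda).$$

Since $f$ is symmetric in $X_1,\dots,X_{m+1}$, all the expectations $\mathbb E[Y_jf]$ are equal. Equation 3 with $Y=\sum_jY_j$ now gives

$$(m+1)\,\mathbb P(x\le W<x+\lambda)\le\tfrac12\sqrt{(m+1)(1/r+1/z)}.\qquad\square$$

*Proof of Theorem 3.* Let $a^-$ and $a^+$ be the first and last actions in the tie-breaking order. Use the parameters of Appendix 7, with $a^+$ favorable everywhere and

$$\delta=\frac1{24}\min\Big\{\frac1H,\frac1{\sqrt m}\Big\}.$$

Fix an early pair $(h,i)$ and put $L=H-h\ge H/2$. Condition on all rollouts launched after horizon $h$, which fixes the continuation policy. Let $W$ and $W^+$ be the sums of the $m$ returns of $a^-$ and $a^+$ at $(h,s_i)$. The algorithm can select $a^+$ only if $W<W^+$.

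**The sum $W$ is spread out.** A rollout returns $L-j+1$ if it first enters $g$ on its $j$-th transition, and zero if it never enters. By equation 4, the return is zero with probability at least $1/2$, and each entry time $j\in[L]$ has probability at least $q/2$. The first $\lceil L/2\rceil\ge H/4$ entry times give a return of at least $L/2$. Lemma 2 therefore applies with $\lambda=L/2$, $z\ge1/2$, and $r\ge(H/4)(q/2)=1/32$. As $\sqrt{34}/2<3$,

$$\mathbb P(x\le W<x+L/2)\le\frac3{\sqrt m}\qquad\text{for every }x. \tag{6}$$

**The advantage changes few rollouts.** Couple each rollout of $a^+$ with an auxiliary rollout of $a^-$, independently across rollouts and independently of $W$. On the first transition:

- with probability $q$, both enter $g$;
- with probability $1-q-\delta$, both move to the same uniform decision state;
- with probability $\delta$, the $a^+$ rollout enters $g$ and its partner moves to a uniform decision state.

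In the first two cases, let the two rollouts coincide thereafter. Let $D$ count the occurrences of the third case, and let $W'$ be the sum of the auxiliary returns. Returns lie in $[0,L]$, so

$$W^+\le W'+LD,\qquad \mathbb E[D]=m\delta.$$

The pair $(W',D)$ is independent of $W$, and $W'$ has the same law as $W$.

**The comparison.** Symmetry gives $\mathbb P(W<W')\le1/2$. Given $(W',D)$, the interval $[W',W'+LD)$ is a union of $2D$ intervals of the form in equation 6. Hence

$$\begin{aligned}\mathbb P(W<W^+)&\le\mathbb P(W<W')+\mathbb P(W'\le W<W'+LD)\\&\le\frac12+2m\delta\cdot\frac3{\sqrt m}\le\frac34.\end{aligned}$$

This holds at every early pair and for every continuation policy, so $\mathbb E[\overline w(\pi_1)]\ge1/4$. Lemma 1 gives

$$\mathbb E[\operatorname{gap}(\pi_1)]\ge\frac{\delta H^2}{96}=\frac1{2304}\min\Big\{H,\frac{H^2}{\sqrt m}\Big\}.$$

If the left side is at most $\varepsilon<c_{\rm BI}H$, then $c_{\rm BI}H^2/\sqrt m\le\varepsilon$, which is the bound on $m$. The bound on $N$ follows from $N\ge KAmH^2/4$. $\square$

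**Remark 1 (stopped rollouts).** Ending a rollout at $g$ and adding the known remaining reward does not change its return. On our instance $q+\delta\le3/(8H)$, so each rollout runs to the end with probability at least $5/8$. For $0<\varepsilon<c_{\rm BI}H$, an $\varepsilon$-accurate implementation with stopping therefore makes at least $(5c_{\rm BI}^2/32)KAH^6/\varepsilon^2$ queries in expectation. This recovers Remark 2 of the source.

**Remark 2 (arbitrary tie-breaking).** With a smaller constant, a single instance works for every tie-breaking rule. Take any two distinct actions as $a^+$ and $a^-$, and replace $1/24$ by $1/768$ in $\delta$. No value of a return has probability above $31/32$, so conditioning on all summands but one gives $\mathbb P(W=W')\le31/32$. By symmetry, $\mathbb P(W\le W')\le63/64$. Since returns are integers,

$$\mathbb P(W\le W^+)\le\frac{63}{64}+\mathbb P(W'+1\le W<W'+1+LD)\le\frac{63}{64}+6\delta\sqrt m\le\frac{127}{128}.$$

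Thus $a^+$ loses strictly with probability at least $1/128$, and Lemma 1 applies as before.
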